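# The Query Complexity of Discovering Bucket Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

A bucket order ranks entities in groups and leaves each group tied. Kenkre, Khan and Pandit asked how many expert rankings with local errors are needed to discover a hidden bucket order on $n$ entities, and stated an upper bound of $O(\sqrt{\log n})$. We show that this bound is false, and determine the true answer up to an additive constant. For failure probability $\delta\le 1/2$, at least $\log_2(n/\delta)-2$ queries are necessary and $\lceil\log_2(n/\delta)\rceil+5$ are sufficient. Our algorithm runs in linear time and knows neither the number of buckets nor their sizes.

We also give two settings in which far fewer than $\sqrt{\log n}$ queries do suffice. First, we find how the query complexity depends on the error tolerance and the minimum bucket size. Second, we show that $\Theta(\log(1/\varepsilon))$ queries, independently of $n$, are necessary and sufficient to place all but an expected $\varepsilon$ fraction of the entities.

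**Keywords:** rank aggregation, bucket order, query complexity.

## 1 Introduction

Rank aggregation combines several rankings of the same entities into one. Often the result should contain ties. Suppose that referees rank proposals which really fall into a few grades. Each referee orders proposals of the same grade arbitrarily, and sometimes lets a proposal drift into a neighboring grade. The committee wants the grades, and every additional referee is expensive.

Kenkre, Khan and Pandit [10] modeled this situation as follows. An expert returns a uniformly random total order among those in which no entity moves more than halfway into an adjacent bucket. Their main theorem [10, Theorem 4.3] asserts that $\sqrt{200\ln n}$ experts reveal the bucket order with probability $1-1/n$.

No algorithm can meet this guarantee. Take two buckets of size $n/2$. Each ranking puts an entity in the middle half of the list with probability $1/2$, and positions there carry no information about its bucket. After $k$ queries, about $n2^{-k}$ entities have never left the middle. In this paper we prove that $n2^{-k}$ is, up to a constant factor, the optimal worst-case failure probability whenever it is below one.

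## 2 Past Work and Our Results

**Some Definitions:** A *bucket order* on a set $V$ is an ordered partition $\mathbf B=(B_1,\dots,B_\ell)$ of $V$ into nonempty buckets. Its *linear extensions* are the total orders that list $B_1$ first, then $B_2$, and so on. We write $\log$ for $\log_2$, and $(x,y]$ for the integers $x+1,\dots,y$.

### 2.1 Past Work

Fagin et al. [6] studied distances between bucket orders and their aggregation. Gionis et al. [8] fitted bucket orders to pairwise preferences using the pivoting method of Ailon et al. [2], and Feng et al. [7] used rank quantiles. Romano et al. [11] recently considered constraints on the buckets. Achab et al. [1] bounded the excess distortion of a bucket order learned from random rankings. These works do not determine the number of queries needed under local errors.

Recovery of a total order from Mallows samples was studied by Braverman and Mossel [3] and by Caragiannis et al. [5]. The latter showed that logarithmically many samples are necessary, and that pairwise majorities achieve this order. The same standard concentration argument gives $O(\log(n/\delta))$ in our setting, with a large leading constant.

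The closest work is [10], and we know of no later correction or improvement of its query bound. We take from it the model, the count underlying our Claim 4.1, the inversion probability used in Section 6, and the idea of removing buckets from left to right.

The gap in [10] is in its Theorems 4.1 and 4.2, which apply Chernoff bounds to about $k^2$ comparisons taken from $k$ rankings. Comparisons within one ranking are dependent. For example, an entity precedes two given members of its own bucket with probability $1/3$, rather than $1/4$.

### 2.2 Our Results

- **Exact discovery.** In the model of [10], for all $n\ge2$ and $0<\delta\le1/2$, the query complexity $k^*(n,\delta)$ satisfies
$$\log(n/\delta)-2\ \le\ k^*(n,\delta)\ \le\ \lceil\log(n/\delta)\rceil+5$$
(Theorems 4.3 and 5.2). With $O(\sqrt{\log n})$ queries, the worst-case success probability of every algorithm tends to zero, even for two buckets of known sizes (Theorem 5.1).

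- **Smaller errors and larger buckets.** Suppose that entities move at most an $\alpha$ fraction into an adjacent bucket, and that all buckets have size at least $m\ge2$. For $n\ge4m$ and $\delta\le1/10$, the query complexity is
$$\Theta\!\left(\frac{\log(n/\delta)}{\log(1/\rho)}\right),\qquad \rho=\min\Big\{\frac12,\ \alpha+\frac1m\Big\}$$
(Theorem 5.3). At $\delta=1/n$, therefore, $O(\sqrt{\log n})$ queries suffice exactly when $\min\{m,1/\alpha\}\ge2^{\Omega(\sqrt{\log n})}$. A constant number suffices exactly when this minimum is $n^{\Omega(1)}$.

- **Approximate discovery.** For arbitrary bucket sizes, $\Theta(\log(1/\varepsilon))$ queries are necessary and sufficient to misplace at most $\varepsilon n$ entities in expectation (Theorem 6.1).

At $\delta=1/n$, our upper bound is smaller than $\sqrt{200\ln n}$ for every $2\le n\le10^8$. Our lower bound exceeds $\sqrt{200\ln n}$ for every $n\ge10^{12}$.

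## 3 Problem Formulations

### 3.1 Local Errors

Let $|V|=n\ge2$, $b_i=|B_i|$ and $S_i=b_1+\dots+b_i$. Fix a *tolerance* $\alpha\in[0,1/2]$ and put $d_i=\lfloor\alpha b_i\rfloor$. By convention $S_0=b_0=b_{\ell+1}=0$. A total order is *admissible* for $\mathbf B$ if, for every $i$, all entities of $B_i$ have positions in the *window*
$$(S_{i-1}-d_{i-1},\ S_i+d_{i+1}].$$
Let $\mathcal T(\mathbf B)$ be the set of admissible orders. Each query returns an independent uniform member of $\mathcal T(\mathbf B)$.

Since displacements are integers, the model of [10] is the case $\alpha=1/2$.

### 3.2 Query Complexity

Let $k^*_{\alpha,m}(n,\delta)$ be the least $k$ for which some algorithm, given $k$ queries, outputs $\mathbf B$ with probability at least $1-\delta$ whenever all buckets have size at least $m$. Algorithms may be randomized. The quantity studied in [10] is $k^*=k^*_{1/2,1}$. Throughout, $\rho=\min\{1/2,\alpha+1/m\}$.

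For approximate discovery, let $\operatorname{dist}(\mathbf B,\mathbf B')$ be the least number of entities whose deletion makes the two bucket orders identical, with empty buckets discarded.

## 4 Discovering the Underlying Bucket Order

Divide the positions into consecutive, possibly empty, intervals $Z_0,M_1,Z_1,\dots,M_\ell,Z_\ell$, where
$$Z_i=(S_i-d_i,\ S_i+d_{i+1}],\qquad M_i=(S_{i-1}+d_i,\ S_i-d_i].$$
The window of $B_i$ is $Z_{i-1}\cup M_i\cup Z_i$.

**Claim 4.1.** *A query can be generated by the following independent uniform choices. Split each $B_i$ into parts of sizes $d_i$, $b_i-2d_i$, $d_i$, and assign them to $Z_{i-1}$, $M_i$, $Z_i$ respectively. Then order the entities within each interval.*

*Moreover, deleting $B_1,\dots,B_{i-1}$ from a query gives a query for $(B_i,\dots,B_\ell)$.*

*Proof.* In an admissible order, $M_i$ is filled by $B_i$, and the $d_1$ positions of $Z_0$ are filled by $B_1$. If $B_i$ has $d_i$ entities in $Z_{i-1}$, then it has $d_i$ entities in $Z_i$. The other $d_{i+1}$ positions of $Z_i$ must be filled by $B_{i+1}$. By induction, every admissible order arises from exactly one set of choices. Conversely, all choices give admissible orders.

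After the deletion, the first part of $B_i$ is still uniformly ordered, and all later intervals are unaffected. ∎

It is therefore enough to find the first bucket. Given $k$ lists, let $L(x)$ be the set of entities that occur among the first $x$ positions of at least one list. Put $h(a)=a-\lfloor\alpha a\rfloor$, which is nondecreasing on the integers. Call a nonempty set $A$ *closed* if $L(h(|A|))\subseteq A$.

**Claim 4.2.** *Let $x$ be the least positive integer with $h(|L(x)|)\le x$. Then $L(x)$ is closed, and $L(x)\subseteq B_1$.*

*Proof.* The first $h(b_1)$ positions form $Z_0\cup M_1$, so $L(h(b_1))\subseteq B_1$. Thus $h(b_1)$ satisfies the defining inequality. It follows that $x\le h(b_1)$ and $L(x)\subseteq B_1$. Also, $h(|L(x)|)\le x$ gives $L(h(|L(x)|))\subseteq L(x)$. ∎

For $\alpha<1/2$ we simply output this set. For $\alpha=1/2$ that is not enough: a given member of a bucket of size three is never first with probability $(2/3)^k$, which is much larger than $2^{-k}$. We add a step that restores such an entity. Let $\operatorname{last}(A)$ be the largest position of a member of $A$ in any of the current lists.

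**Algorithm 1: Discovery by closed sets**

1. Query $k$ lists. Repeat the following round until they are empty.
2. Find the least $x\ge1$ with $h(|L(x)|)\le x$, and set $A=L(x)$.
3. *(Repair.)* Suppose that $\alpha=1/2$, that $|A|=2d$ is even, and that $L(d+1)\setminus A$ consists of a single entity $v$. Add $v$ to $A$ if
$$\operatorname{last}(A)\ge\min\{\operatorname{last}(v),\,3d+1\}.\tag{4.1}$$
4. Output $A$ as the next bucket, and delete it from all lists.

We analyze the first round, writing $b=b_1$. Let $A\subset B_1$ have size $a=b-j$, where $1\le j<b$. It is closed exactly when the other $j$ members of $B_1$ always avoid the first $h(a)$ positions. These positions hold a uniform $h(a)$-subset of $B_1$. So $A$ is closed with probability $q_j^k$, where
$$q_j=\frac{\binom{b-h(a)}{j}}{\binom bj}=\prod_{r=1}^j\frac{\lfloor\alpha a\rfloor+r}{a+r}.\tag{4.2}$$

**Claim 4.3.** *Let $b\ge2$ and $p=\alpha+(1-\alpha)/b$. If $s>0$ is real and $\lambda=bp^s\le1/4$, then*
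$$\sum_{j=1}^{b-1}\binom bj q_j^s\le7.2\,\lambda.$$

*Proof.* Write $p=b^{-\theta}$, so that $0<\theta\le1$. The concave function $z^\theta$ agrees with $\alpha+(1-\alpha)z$ at $z=1/b$ and at $z=1$, and so dominates it in between. Taking $z=r/(a+r)$ in each factor of (4.2) gives
$$q_j\le\prod_{r=1}^j\Big(\frac r{a+r}\Big)^\theta=\binom bj^{-\theta}.$$
With $\gamma_j=\log_b\binom bj\ge1$, we get
$$\binom bjq_j^s\le\lambda^{\gamma_j}\le4\lambda\cdot4^{-\gamma_j}.$$

We next show that $\gamma_j\ge\log j$ for $2\le j\le b/2$. The ratio $b^j/\binom bj$ is at least one and decreases with $b$. Hence $\gamma_j=j-\log_b\big(b^j/\binom bj\big)$ increases with $b$, and we may assume $b=2j$. For $j=2,3$ we have $\log_46>1$ and $\log_620>\log3$. For $j\ge4$, put $u=\log j$. The standard bound $\binom{2j}j\ge4^j/(2\sqrt j)$ gives
$$\log\binom{2j}j\ge2^{u+1}-1-\frac u2\ge u(u+1).$$
The last inequality holds because the difference of its sides is convex for $u\ge2$, and has value zero and positive derivative at $u=2$. Dividing by $\log(2j)=u+1$ gives $\gamma_j\ge u$.

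Since $\gamma_j=\gamma_{b-j}$, the sum is at most $8\lambda\big(\frac14+\sum_{j\ge2}j^{-2}\big)<7.2\lambda$. ∎

Call a nonempty proper subset $A$ of $B_1$ *exceptional* if $\alpha=1/2$, $b$ is odd and $|A|=b-1$. Call every other nonempty proper subset *regular*. We first show that step 2 rarely stops at a regular set.

**Theorem 4.1.** *The probability that some regular set is closed is at most*
$$\min\{7.2\,b(\alpha+1/b)^k,\ \ 29\,b\,2^{-k}\}.$$

*Proof.* We may assume $b\ge2$. The first bound follows from a union bound and Claim 4.3 if $bp^k\le1/4$. Otherwise it exceeds one.

For the second bound, we check that $q_j\le1/2$ for regular sets. If $2\lfloor\alpha a\rfloor\le a-1$, the first factor of (4.2) is at most $1/2$. Otherwise $\alpha=1/2$ and $a=2t$ for some $t\ge1$. Regularity then forces $j\ge2$, and the first two factors have product $(t+2)/(4t+2)\le1/2$.

If $b\le3$, there are at most $2b$ nonempty proper subsets, and we are done. Let $b\ge4$ and $s=\log(16b)$. Then $(1+1/b)^s\le4$: for $b=4$ it equals $(5/4)^6$, and for $b\ge5$ it is at most $e^{s/b}\le e^{(\log80)/5}$. Since $p\le(1+1/b)/2$, this gives $bp^s\le1/4$.

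If $k<s$, the stated bound exceeds one. If $k\ge s$, regular sets satisfy $q_j^k\le2^{s-k}q_j^s$. By Claim 4.3, the probability is at most $1.8\cdot2^{s-k}<29\,b\,2^{-k}$. ∎

Next, we bound the errors of the repair step.

**Theorem 4.2.** *Let $\alpha=1/2$. The probability that no regular set is closed, and yet the first round does not output $B_1$, is at most $(2b_1+b_2)2^{-k}$.*

*Proof.* Put $d=d_1$ and $e=d_2$. By Claim 4.2, on this event step 2 returns $B_1$ or an exceptional set.

*Case 1: $b_1=2d$.* Step 2 returns $A=B_1$, so an error means that step 3 adds some $v$. Position $d+1$ lies in $Z_1=(d,2d+e]$, so $v\in B_2$. We show that each fixed $v\in B_2$ is added in this way with probability at most $2^{-k}$.

Suppose $e\ge d+1$. Position $d+1$ must hold a member of $B_1\cup\{v\}$ in every list. In one list, this has probability
$$\frac{d+e/b_2}{d+e}\le\frac{d+1/2}{2d+1}=\frac12.$$

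Suppose instead $e\le d$. Then $\operatorname{last}(B_1)\le2d+e\le3d$, so (4.1) forces $\operatorname{last}(v)\le2d+e$. Thus $v$ always lies in $Z_1$, which has probability $(e/b_2)^k\le2^{-k}$.

The error probability in this case is at most $b_22^{-k}$.

*Case 2: $b_1=2d+1$.* If step 2 returns $B_1$, no repair is attempted. So let it return $A=B_1\setminus\{v\}$, with $d\ge1$. Since $A$ is closed, $v$ always avoids the first $d$ positions. Also $A\subseteq L(d+1)\subseteq B_1$, because $x\le h(b_1)=d+1$. For fixed $v$, there are two ways for the repair to fail.

The first is $v\notin L(d+1)$. This has probability $(d/(2d+1))^k\le2^{-k}$.

The second is that (4.1) is false. Put $f=\min\{d,e\}$. Since $\operatorname{last}(v)\le2d+1+e$, we then have $\operatorname{last}(A)\le2d+f$. So every list has the following property:

> (P) The entity $v$ avoids the first $d$ positions, and $B_1\setminus\{v\}$ lies within the first $2d+f$ positions.

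We bound the unconditional probability of (P) for one list. The interval $Z_1=(d+1,2d+1+e]$ has $d+e$ positions, of which $d+f-1$ are at most $2d+f$. Given that $t$ members of $B_1\setminus\{v\}$ are assigned to $Z_1$, they all fall in those positions with probability
$$\frac{\binom{d+f-1}t}{\binom{d+e}t}\le\frac{\binom{d+f-1}t}{\binom{d+f}t}=\frac{d+f-t}{d+f}.$$
With probability $1/(2d+1)$, the entity $v$ is in $M_1$, and then $t=d$. With probability $d/(2d+1)$ it is in $Z_1$, and then $t=d-1$. Therefore
$$\Pr(\mathrm P)\le\frac{f+d(f+1)}{(2d+1)(d+f)}\le\frac12.$$
The last inequality is equivalent to $d+f\le2d^2$, which holds because $f\le d$ and $d\ge1$.

Summing over $v$ and both kinds of failure gives $2b_12^{-k}$. ∎

We now combine the rounds.

**Theorem 4.3.** *Algorithm 1 runs in time $O(nk)$. If all buckets have size at least $m\ge1$, it fails with probability at most $32n\rho^k$. In particular, $\lceil\log(n/\delta)\rceil+5$ queries discover any bucket order with probability at least $1-\delta$.*

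*Proof.* Restrict the original lists to $B_i\cup\dots\cup B_\ell$. Let $F_i$ be the event that one round on these restricted lists does not output $B_i$. If no $F_i$ occurs, the algorithm is correct. The event $F_i$ involves no conditioning on earlier rounds, so by Claim 4.1 the first-round bounds apply to it.

If $\alpha<1/2$, there are no exceptional sets and no repairs. Theorem 4.1 gives $\Pr(F_i)\le29b_i\rho^k$. If $\alpha=1/2$, then $\rho=1/2$, and Theorems 4.1 and 4.2 give $\Pr(F_i)\le(31b_i+b_{i+1})2^{-k}$. In both cases $\sum_i\Pr(F_i)\le32n\rho^k$.

For the running time, keep the lists doubly linked, with pointers from each entity to its $k$ occurrences. Step 2 reads $x\le|A|$ positions of each list. Test (4.1) is unchanged if both values of $\operatorname{last}$ are capped at $3d+1$, so step 3 reads $O(|A|)$ positions of each list. A round thus costs $O(k|A|)$, and the output sets partition $V$. ∎

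## 5 Lower Bounds on the Query Complexity

We begin with the example from the introduction.

**Theorem 5.1.** *Let $\mathbf B$ be uniform among the bucket orders with two buckets of given sizes $b_1,b_2$. Suppose that $\xi=\min_{i=1,2}b_i(d_i/b_i)^k$ is positive. Every algorithm with $k$ queries succeeds with probability at most $9/\xi$, and fails with probability at least $\frac18\min\{1,\xi\}^2$.*

*In particular, if $\alpha=1/2$, $4\mid n$ and $b_1=b_2=n/2$, the success probability is at most $18\cdot2^k/n$.*

*Proof.* Let $X_i$ count the members of $B_i$ that lie in $Z_1$ in all $k$ lists. By Claim 4.1, $X_1$ and $X_2$ are independent, with means $\mu_i=b_i(d_i/b_i)^k\ge\xi$. Two given members of $B_i$ both lie in $Z_1$ with probability $d_i(d_i-1)/(b_i(b_i-1))\le(d_i/b_i)^2$. Hence $\operatorname{Var}X_i\le\mu_i$.

Exchange the buckets of an entity counted by $X_1$ and an entity counted by $X_2$. All $k$ lists remain admissible, since $Z_1$ lies in both windows. So at least $1+X_1X_2$ candidates are consistent with the data. They are equally likely given the data, because all candidates have equally many admissible orders. The success probability is therefore at most $\mathbb E[1/(1+X_1X_2)]$.

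Chebyshev's inequality gives $\Pr(X_i\le\xi/2)\le4/\xi$. So this expectation is at most $8/\xi+1/(1+\xi^2/4)\le9/\xi$.

The Cauchy–Schwarz inequality gives $\Pr(X_i\ge1)\ge\mu_i/(1+\mu_i)\ge\frac12\min\{1,\xi\}$. The failure probability is at least $\frac12\Pr(X_1\ge1)\Pr(X_2\ge1)$, which gives the second bound. In the special case, $\xi=n2^{-k-1}$. ∎

For $k=O(\sqrt{\log n})$ the success probability is at most $n^{-1+o(1)}$, which refutes [10, Theorem 4.3]. The bucket sizes here are even, so the refutation does not depend on any rounding convention.

To get the right dependence on $\delta$, we use a counting form of the usual Bayes bound.

**Claim 5.1.** *If an algorithm with $k$ queries succeeds with probability at least $1-\delta$ on every member of a family $\mathcal F$, then*
$$(1-\delta)\sum_{\mathbf B\in\mathcal F}|\mathcal T(\mathbf B)|^k\le\Big|\bigcup_{\mathbf B\in\mathcal F}\mathcal T(\mathbf B)^k\Big|.$$

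*Proof.* For each $\mathbf B\in\mathcal F$, the probabilities of outputting $\mathbf B$, summed over the inputs in $\mathcal T(\mathbf B)^k$, total at least $(1-\delta)|\mathcal T(\mathbf B)|^k$. Sum over $\mathbf B$. Each input contributes at most one. ∎

**Theorem 5.2.** *For all $\alpha\in[0,1/2]$, $n\ge2$ and $0<\delta\le1/2$, we have $k^*_{\alpha,1}(n,\delta)\ge\log(n/\delta)-2$.*

*Proof.* Fix a sequence of $r=\lfloor(n+1)/3\rfloor\ge n/4$ disjoint pairs. Put a singleton bucket between consecutive pairs, and put any unused entities in singleton buckets at the end. Let $\mathcal F$ consist of the $3^r$ bucket orders in which each pair is either one bucket, or two singletons in one of the two orders.

By Claim 4.1, singletons never move. So a tied pair occupies its own two positions, in either order. The sum in Claim 5.1 is $(2^k+2)^r$, and the union has size $2^{kr}$. Thus
$$1-\delta\le(1+2^{1-k})^{-r}\le\frac1{1+r2^{1-k}}.$$
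It follows that $2^k\ge2r(1-\delta)/\delta\ge n/(4\delta)$. ∎

Theorems 4.3 and 5.2 together prove our main result. We now allow a minimum bucket size.

**Theorem 5.3.** *For $\alpha\in[0,1/2]$, $m\ge2$, $n\ge4m$ and $0<\delta\le1/10$,*
$$\frac1{13}\cdot\frac{\log(n/\delta)}{\log(1/\rho)}\ \le\ k^*_{\alpha,m}(n,\delta)\ \le\ \left\lceil\frac{\log(32n/\delta)}{\log(1/\rho)}\right\rceil.$$

Since $1/\rho\le m\le n$, the two bounds are within an absolute constant factor.

*Proof.* The upper bound is Theorem 4.3. For the lower bound, suppose that $k$ queries suffice. Then $k\ge1$, as there is more than one candidate. We show that
$$\rho^{-8k}\ge n/(24\delta).\tag{5.1}$$
This is enough, because $24\le\rho^{-5k}$.

*Case 1: $\alpha(m+1)\ge1$.* Here $1/m\le3\alpha/2$, so $\rho\le5\alpha/2$. Take two buckets of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Both sizes are at least $m+1$, so $\alpha b_i\ge1$ and
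$$d_i/b_i\ge\alpha/2\ge\rho/5\ge\rho^4.$$
Thus $\xi\ge(n/3)\rho^{4k}$ in Theorem 5.1. Since $\delta<1/8$, that theorem forces $\xi^2\le8\delta$. Hence $\rho^{-8k}\ge n^2/(72\delta)$, which implies (5.1).

*Case 2: $\alpha(m+1)<1$.* Form a sequence of
$$r=\left\lfloor\frac{n-m}{2m+1}\right\rfloor\ge\frac n{6(m+1)}$$
disjoint blocks, each consisting of two $m$-sets $P,Q$ and one further entity $v$. Let each block be arranged as either $(P\cup\{v\},Q)$ or $(P,\{v\}\cup Q)$. The remaining entities, at least $m$ in number, form a final bucket.

Every bucket except possibly the last has $d_i=0$, so the admissible orders are the linear extensions. Each arrangement of a block has $m!(m+1)!$ linear extensions, and $(m!)^2$ are common to both. Claim 5.1 gives
$$1-\delta\le\Big(1-\tfrac12(m+1)^{-k}\Big)^r\le\frac1{1+\frac r2(m+1)^{-k}}.$$
So $\frac r2(m+1)^{-k}\le2\delta$, and $(m+1)^{k+1}\ge n/(24\delta)$. In this case $\rho\le2/m$, so $m+1\le2/\rho+1\le\rho^{-3}$. As $3(k+1)\le8k$, we obtain (5.1). ∎

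## 6 Approximate Discovery with a Constant Number of Queries

The logarithmic cost of exact discovery is caused by a few unlucky entities. If they may be misplaced, the dependence on $n$ disappears. The next algorithm is a one-round variant of random pivoting [2, 8], and its analysis uses Broder's min-wise hashing identity [4]. It runs in time $O(kn^2)$ and does not need to know $\alpha$.

**Algorithm 2: Approximate discovery**

1. Query $k\ge1$ lists. Let $N(v)$ consist of $v$ and every $w$ such that each of $v,w$ precedes the other in at least $5k/16$ lists.
2. Choose an independent uniform priority order on $V$. Assign each $v$ to the entity $g(v)$ of highest priority in $N(v)$.
3. Output the nonempty sets $g^{-1}(w)$ as buckets. Sort them by the smallest position of $w$ in any list, breaking ties arbitrarily.

**Theorem 6.1.** *For every $\alpha\in[0,1/2]$ and every $\mathbf B$, the output $\widehat{\mathbf B}$ of Algorithm 2 satisfies*
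$$\mathbb E\operatorname{dist}(\mathbf B,\widehat{\mathbf B})\le5n\,e^{-k/15}.$$
*Conversely, every algorithm with $k$ queries has expected distance at least $n/(2^{k+1}+4)$ on some bucket order.*

*Proof.* By Claim 4.1, two members of one bucket appear in either order with probability $1/2$. A member of $B_{i+1}$ precedes a given member of $B_i$ only if both lie in $Z_i$, so this has probability
$$\frac12\cdot\frac{d_i}{b_i}\cdot\frac{d_{i+1}}{b_{i+1}}\le\frac18.$$
Members of buckets further apart are never inverted.

By Hoeffding's inequality [9], the average of $k$ independent indicators deviates from its mean by at least $t$ in a given direction with probability at most $e^{-2kt^2}$. For $t=3/16$ this is at most $\eta=e^{-k/15}$. So for $v\in B_i$,
$$\mathbb E|N(v)\,\triangle\,B_i|\le\eta(b_{i-1}+2b_i+b_{i+1}).$$

Let $w_i$ have the highest priority in $B_i$. We have $g(v)=w_i$ whenever the entity of highest priority in $N(v)\cup B_i$ belongs to both sets. Given the lists, this fails with probability
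$$\frac{|N(v)\,\triangle\,B_i|}{|N(v)\cup B_i|}\le\frac{|N(v)\,\triangle\,B_i|}{b_i}.$$
For each $i$, delete all $v\in B_i$ with $g(v)\ne w_i$. In total, this removes at most $4\eta n$ entities in expectation.

Also delete every bucket $B_i$ whose representative $w_i$ lies in $Z_i$ in all lists. This removes at most $n2^{-k}\le\eta n$ entities in expectation. For each remaining bucket, $w_i$ occurs in some list at a position at most $S_i-d_i$, and no entity of a later bucket ever does. Step 3 therefore orders the remaining buckets correctly, and the upper bound follows.

For the converse, use the family in the proof of Theorem 5.2. Independently, tie each pair with probability $2^k/(2^k+2)$, and give it each strict order with probability $1/(2^k+2)$. A pair has $2^k$ possible observations. Each has joint probability at most $1/(2^k+2)$ with any one state of the pair, and the other data are independent of the pair. So any algorithm gets this state wrong with probability at least $2/(2^k+2)$. Every wrong pair forces a deletion, and the pairs are disjoint. The expected distance is thus at least $2r/(2^k+2)\ge n/(2^{k+1}+4)$. ∎

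## 7 Conclusions

Under local errors, a bucket order can be discovered from $\log_2(n/\delta)+O(1)$ queries in linear time, and this number is optimal up to the additive constant. The $O(\sqrt{\log n})$ bound of [10] fails in its original model. It holds, and can be reduced to a constant, when errors are small enough and buckets large enough, or when a fixed fraction of the entities may be misplaced. We leave open whether $\log_2(1/\varepsilon)+O(1)$ queries suffice for approximate discovery.

## References

[1] M. Achab, A. Korba, and S. Clémençon. Dimensionality reduction and (bucket) ranking: a mass transportation approach. arXiv:1810.06291, 2018.

[2] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: ranking and clustering. *Journal of the ACM*, 55(5), 2008.

[3] M. Braverman and E. Mossel. Sorting from noisy information. arXiv:0910.1191, 2009.

[4] A. Z. Broder. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, 1997.

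[5] I. Caragiannis, A. D. Procaccia, and N. Shah. When do noisy votes reveal the truth? *ACM Transactions on Economics and Computation*, 4(3), 2016.

[6] R. Fagin, R. Kumar, M. Mahdian, D. Sivakumar, and E. Vee. Comparing and aggregating rankings with ties. In *PODS*, pages 47–58, 2004.

[7] J. Feng, Q. Fang, and W. Ng. Discovering bucket orders from full rankings. In *SIGMOD*, pages 55–66, 2008.

[8] A. Gionis, H. Mannila, K. Puolamäki, and A. Ukkonen. Algorithms for discovering bucket orders from data. In *KDD*, pages 561–566, 2006.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[10] S. Kenkre, A. Khan, and V. Pandit. On discovering bucket orders from preference data. In *SIAM International Conference on Data Mining*, 2011.

[11] M. Romano, L. Coraggio, C. Conversano, and A. D'Ambrosio. Kemeny median rankings with ties under constraints on the buckets. arXiv:2611.28925, 2026.
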